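# How Much Power Is Lost by Testing Only the Most Significant Predictor?

Claude

*Autonomous unpublished manuscript*

This article compares marginal screening with the best possible test when the $p$ predictors have an arbitrary correlation matrix. We work in the Gaussian limit experiment of the homoscedastic linear model, where the adaptive resampling test (ART) of McKeague and Qian becomes the exactly calibrated maximum test. A test is judged by how large the largest marginal regression coefficient must be to guarantee a given power. If two or more predictors may be active, we show that ART is within a factor of order $(\log p)^{1/4}$ of minimax for every design. This order is attained, in a design where no weighting of the predictors reduces it. The corresponding order for Bonferroni is $(\log p)^{1/2}$. If only one predictor may be active, ART can also lose a factor of order $(\log p)^{1/2}$, but design-dependent weights always reduce the loss to a constant. The main lower bound uses a prior built from the null distribution of the selected predictor. It also limits the accuracy of estimators and confidence intervals for the size of the largest marginal coefficient.

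KEY WORDS: Correlated design; Marginal regression; Maximum test; Minimax testing; Stochastic localization

## 1. INTRODUCTION

A common way to decide whether any of many predictors is related to an outcome is to find the one with the largest sample correlation and assess its significance. McKeague and Qian (2015) showed how to calibrate such a test by adaptive resampling. Their procedure, ART, takes the correlations among the predictors into account, and in their simulations its advantage over Bonferroni grows with those correlations.

ART uses the correlations only to set a critical value, however. Its statistic remains a single marginal coefficient. Several discussants of that article proposed other statistics and compared them with ART in particular designs (Chatterjee and Lahiri 2015; Shah and Samworth 2015; Zhang and Laber 2015). We ask how much *any* test could gain, in *any* design, if it were tailored to the correlation matrix. The signal is measured by the parameter that ART is meant to detect, the largest marginal coefficient.

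Existing minimax theory treats structured designs. Ingster, Tsybakov, and Verzelen (2010) and Arias-Castro, Candès, and Plan (2011) found detection boundaries for independent or weakly correlated predictors. Hall and Jin (2010) allowed correlations that decay away from the diagonal, Kotekal and Gao (2021) treated exchangeable and related correlations, and Chhor, Mukherjee, and Sen (2022) treated diagonal covariance matrices. Addario-Berry et al. (2010) compared maximum and averaging tests for combinatorial families of alternatives. For an arbitrary design, the only comparison we know of is the elementary one. The maximum test detects signals of order $\sqrt{(\log p)/n}$, and no test detects signals of smaller order than $n^{-1/2}$, so the loss is at most of order $(\log p)^{1/2}$. That bound does not distinguish ART from Bonferroni.

In this article, we determine the worst-case loss up to constants, in the Gaussian limit experiment with homoscedastic errors. When two or more predictors may be active, the loss of ART has order $(\log p)^{1/4}$, and so does that of the best weighted version of ART. When only one may be active, the orders are $(\log p)^{1/2}$ and $1$. The main step is a lower bound for testing that requires no condition on the design. To obtain it, we draw a predictor from the law of the one that ART selects under the null, observe it through Gaussian noise, and use the difference of two posterior draws as the alternative.

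The closest lower bound in spirit is that of Jia and Polyanskiy (2025), who also extract a hard testing problem from an estimation problem. Their result concerns Euclidean separation over convex sets that are symmetric in each coordinate, and it loses a logarithm of the dimension. Our alternatives have no such symmetry, and a logarithmic loss would erase the conclusion.

Our proof borrows three tools. The first is the information identity of Guo, Shamai, and Verdú (2005). The second is the idea, from stochastic localization, that a noisy Gaussian observation reduces posterior correlations at a small cost in entropy (Eldan 2020; El Alaoui and Montanari 2022). The third is the control of an expected Gaussian maximum by information or estimation error. Lemma A.5 is a variant of such bounds; see Russo and Zou (2016), Asadi, Abbe, and Verdú (2018), Pathak and Zhivotovskiy (2026), Zadik (2026), and the preprint arXiv:2612.31552.

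Section 2 describes the limit experiment and the measure of performance. The results are stated in Section 3, and Section 4 constructs the designs that attain the bounds. Section 5 contains discussion, and the remaining proofs are in the Appendix.

## 2. MARGINAL SCREENING AND ITS LIMIT EXPERIMENT

Consider an iid sample of size $n$ from the local linear model
$$Y=\alpha_0+n^{-1/2}\mathbf X^Tb+\epsilon,\qquad b\in\mathbb R^p,\quad p\ge2 .$$
The predictors have mean zero, unit variances, finite fourth moments, and correlation matrix $\Sigma$, and no two are perfectly correlated. The error is $N(0,1)$ and independent of $\mathbf X$. The marginal slopes form the vector $n^{-1/2}\Sigma b$, so the slope $\theta_n$ of the most correlated predictor satisfies
$$\sqrt n\,|\theta_n|=\vartheta(b)\equiv\|\Sigma b\|_\infty .$$
For fixed $p$, the vector of sample correlations with $Y$, multiplied by $\sqrt n$, converges in distribution to
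$$W\sim N(\Sigma b,\Sigma).\tag{1}$$

The model is locally asymptotically normal with information matrix $\Sigma$. Hence every pointwise limit of power functions is the power function of a test based on $W$ (van der Vaart 1998, Theorem 15.1).

Let $\tau$ be the upper $\gamma$-quantile of $\|W\|_\infty$ when $b=0$. Suppose the tuning sequence of ART is deterministic, diverges, and is $o(\sqrt n)$. By Theorem 2 of McKeague and Qian (2015), its two critical values then converge in probability to $\pm\tau$ under the null, and by contiguity they do so under every $b$. In the limit, therefore, ART is the test
$$\varphi_{\rm ART}=1\{\|W\|_\infty>\tau\}.$$
The Bonferroni test $\varphi_{\rm B}$ replaces $\tau$ by $z_p=\Phi^{-1}(1-\gamma/(2p))$. More generally, a *weighted maximum test* rejects when $|W_k|>\tau_k$ for some $k$, where the thresholds $\tau_k\in[0,\infty]$ may depend on $\Sigma$.

All our results concern experiment (1), in which we now allow any correlation matrix, including singular ones. The experiment is also exact, for every $n$ and $p$, in fixed-design regression with standardized predictors and Gaussian errors of known unit variance.

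Fix a level $\gamma$ and a target power $q$, with $0<\gamma<q<1$. The *detection radius* of a level $\gamma$ test $\varphi$, with values in $[0,1]$, is
$$r_s(\varphi)=\sup\{\vartheta(b):\ b\text{ has at most }s\text{ nonzero entries},\ E_b\varphi<q\}.$$
Let $r_s^*$ be its infimum over all level $\gamma$ tests, and $r_s^{\rm wt}$ its infimum over level $\gamma$ weighted maximum tests. These tests may use both $\Sigma$ and $s$. The *loss* of $\varphi$ is $r_s(\varphi)/r_s^*$. Its square is the corresponding ratio of sample sizes.

Throughout, $c$ and $C$ denote positive constants that depend only on $(\gamma,q)$ and may change between occurrences. We write $e_k$ for the $k$th coordinate vector. The Neyman–Pearson lemma at $b=ae_1$, where $\vartheta(b)=|a|$, gives
$$r_s^*\ge r_1^*\ge\Phi^{-1}(q)-\Phi^{-1}(\gamma)>0.\tag{2}$$

It is convenient to write $\Sigma_{jk}=\langle u_j,u_k\rangle$ for unit vectors $u_1,\dots,u_p$ in a Euclidean space. Then (1) is equivalent to observing
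$$x=v+G,\qquad v=\sum_kb_ku_k,\qquad G\sim N(0,I),$$
with $W_k=\langle u_k,x\rangle$. Any component of $x$ orthogonal to all the $u_k$ is independent noise and can be averaged out of a test without changing its power. We write $|v|$ for Euclidean length and $\|v\|=\max_k|\langle u_k,v\rangle|$, so that $\|v\|=\vartheta(b)$.

Finally, let $w=E_0\|W\|_\infty=E\|G\|$. We use three standard facts:
$$\sqrt{2/\pi}\le w\le\sqrt{2\log(2p)},\qquad |\tau-w|\le C,\qquad w\ge c\,\delta\sqrt{\log N}.\tag{3}$$
The second follows from Chebyshev's inequality, since $\operatorname{var}\|G\|\le1$ by the Gaussian Poincaré inequality. The third is Sudakov's inequality, valid whenever $N$ of the $u_k$ are at mutual distances at least $\delta$. See Boucheron, Lugosi, and Massart (2013, chaps. 2, 3, and 13).

## 3. THE COST OF MARGINAL SCREENING

Let $K=\arg\max_k|W_k|$ be the index of the selected predictor, with ties resolved in favor of the smallest index. Let $H\le\log p$ be the entropy of $K$ under the null. Our main result bounds the minimax radius from both sides in terms of $w$ and $H$.

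**Theorem 1.** Let $\Sigma$ be any correlation matrix and put $\nu=\min\{\operatorname{rank}\Sigma,\ 1+H\}$. Then, for $2\le s\le p$,
$$c\,w\,\nu^{-1/4}\ \le\ r_2^*\ \le\ r_s^*\ \le\ r_s(\varphi_{\rm ART})\ \le\ Cw.$$
In particular, $r_p(\varphi_{\rm ART})\le C(\log p)^{1/4}\,r_2^*$.

In the last inequality, ART must have power against all alternatives, whereas its competitor is told that at most two predictors are active.

*Contrasts of two predictors.* Theorem 1 implies a version of Sudakov's inequality for testing, with a fourth root in place of the square root.

**Corollary 1.** If some $N\ge2$ of the predictors have pairwise correlations at most $\rho<1$, then
$$r_2^*\ge c\sqrt{1-\rho}\,(\log N)^{1/4}.$$

Section 4.1 shows that the exponent is sharp, and Section 4.2 shows that no bound growing with $N$ holds for $r_1^*$. The same construction of a prior gives an inequality with explicit constants.

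**Theorem 2.** Let $p\ge8$. For every correlation matrix $\Sigma$, every test $\varphi$, and every $a>0$, there are indices $j\ne k$ such that
$$E_{a(e_j-e_k)}\varphi\ \le\ E_0\varphi+\frac{a^2\sqrt{\log p}}{\log p-2}.$$

Thus every test is nearly powerless against some contrast $a(X_j-X_k)/\sqrt n$ when $a=o((\log p)^{1/4})$, however the predictors are correlated.

*One active predictor.* Against a single active predictor, weighted maximum tests reproduce the performance of any test, up to a doubling of the error probabilities averaged over the sign of the effect.

**Theorem 3.** For every $\Sigma$ and every test $\varphi$, there is a weighted maximum test $\psi$ such that $E_0\psi\le2E_0\varphi$ and, simultaneously for all $k$ and all $a\in\mathbb R$,
$$E_{ae_k}(1-\psi)\le E_{ae_k}(1-\varphi)+E_{-ae_k}(1-\varphi).$$
Moreover, $r_1^{\rm wt}\le Cr_1^*$.

*Worst-case losses.* Combining these results with the designs of Section 4 answers the question in the title.

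**Theorem 4.** For $p\ge2$, the supremum over $\Sigma$ of each ratio below lies between $c$ and $C$ times the tabulated entry. The same is true if the supremum is restricted to nonsingular $\Sigma$.

| Procedure | Ratio | $s=1$ | $2\le s\le p$ |
|---|---|---|---|
| Bonferroni | $r_s(\varphi_{\rm B})/r_s^*$ | $(\log p)^{1/2}$ | $(\log p)^{1/2}$ |
| ART | $r_s(\varphi_{\rm ART})/r_s^*$ | $(\log p)^{1/2}$ | $(\log p)^{1/4}$ |
| Best weights | $r_s^{\rm wt}/r_s^*$ | $1$ | $(\log p)^{1/4}$ |

When $s\ge2$, exact calibration improves the worst-case order and weighting adds nothing further. When $s=1$, the entire improvement in order comes from allowing weights.

*Estimation and confidence intervals.* The rejoinder of McKeague and Qian (2015) ends by contrasting knowledge of all the coefficients with knowledge of the largest. The expected sup-norm error of $W$ as an estimator of the whole vector $\Sigma b$ is $w$. Theorem 1 limits how much easier it can be to estimate only the size of the largest entry. Write
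$$R^*=\inf_{\hat\vartheta}\sup_bE_b|\hat\vartheta-\vartheta(b)|.$$

**Corollary 2.** The following hold with an absolute constant $c>0$.

(a) For every $\Sigma$, $\ c\,w(\log p)^{-1/4}\le R^*\le w$.

(b) For every $\Sigma$, an interval that covers $\vartheta(b)$ with probability at least $3/4$ for all $b$ has expected length at least $c\,w(\log p)^{-1/4}$ at $b=0$.

(c) For all large $p$, there is a singular $\Sigma$ with $w/R^*\ge c(\log p/\log\log p)^{1/4}$.

By the triangle inequality, the interval $\|W\|_\infty\pm\tau$ has coverage at least $1-\gamma$ for every $b$. Its length is at most $Cw$. For $\gamma\le1/4$, part (b) shows that its maximal expected length can be improved by at most a factor of order $(\log p)^{1/4}$.

## 4. EXTREME DESIGNS

In this section, $p$ is assumed to exceed a constant depending on $(\gamma,q)$. We use the following fact. If $x\sim N(v,I_d)$, then $|x|^2$ has mean $d+|v|^2$ and variance $2d+4|v|^2$. By Chebyshev's inequality, the test that rejects when $|x|^2>d+2\sqrt{d/\gamma}$ has level $\gamma/2$, and it has power at least $q$ when $|v|\ge Cd^{1/4}$. We call it the chi-squared test.

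### 4.1 A Factor Design

Let $d=\lceil16\log p\rceil$. Two independent uniform elements of $\{\pm d^{-1/2}\}^d$ have inner product above $1/2$ with probability at most $e^{-d/8}\le p^{-2}$, by Hoeffding's inequality. A union bound gives unit vectors $\omega_1,\dots,\omega_p\in\mathbb R^d$ with pairwise inner products at most $1/2$. For the design $u_k=\omega_k$, the chi-squared test and the inequality $\|v\|\le|v|$ give $r_p^*\le C(\log p)^{1/4}$. This matches Corollary 1.

To defeat every choice of weights, partition $\{1,\dots,p\}$ into $\lfloor p/2\rfloor$ groups of size two or three. Let $g(k)$ be the group containing $k$, and set
$$u_k=\big(\sqrt{1-\varepsilon^2}\,\omega_{g(k)},\ \varepsilon e_k\big)\in\mathbb R^d\times\mathbb R^p,\qquad\varepsilon=p^{-1/4}.$$
The resulting $\Sigma$ is nonsingular. For $v=(v',v'')$ we have $\|v\|\le|v'|+\varepsilon|v''|$. Apply the chi-squared test to each block and reject if either rejects. The power can be below $q$ only if $|v'|<Cd^{1/4}$ and $|v''|<Cp^{1/4}$, so
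$$r_p^*\le C(\log p)^{1/4}.\tag{4}$$

Now consider any level $\gamma$ weighted maximum test. From each group choose a member with the smallest threshold, and let $\tau^\circ$ be the largest of the chosen thresholds. The test rejects whenever a chosen $|W_k|$ exceeds $\tau^\circ$. The chosen $u_k$ are at mutual distances at least $1/2$, so (3), applied to them, gives $\tau^\circ\ge c_1\sqrt{\log p}$ for a constant $c_1>0$.

Some group therefore contains two indices $j\neq k$ with $\tau_j,\tau_k\ge2a$, where $a=\frac12c_1\sqrt{\log p}$. Take $b=a\varepsilon^{-2}(e_j-e_k)$. Then $\Sigma b=a(e_j-e_k)$, so $\vartheta(b)=a$ and the other coordinates of $W$ keep their null joint distribution. The power is at most $\gamma+4\Phi(-a)<q$. Hence
$$r_2(\varphi_{\rm ART})\ge r_2^{\rm wt}\ge c\sqrt{\log p}.\tag{5}$$

### 4.2 An Exchangeable Block and an Isolated Predictor

Let $X_2,\dots,X_p$ have common correlation $1/2$, and let $X_1$ be uncorrelated with them. At any $b=ae_k$, either $W_1$ or $W_2$ has mean at least $|a|/2$ in absolute value. A Bonferroni test based on these two coordinates therefore has bounded radius for $s=1$.

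On the other hand, $\tau\ge c\sqrt{\log p}$ by (3). At $b=(\tau/2)e_1$ only $W_1$ is shifted, and the power of ART is at most $\gamma+2\Phi(-\tau/2)<q$. Thus
$$r_1^*\le C,\qquad r_1(\varphi_{\rm ART})\ge c\sqrt{\log p}.\tag{6}$$

### 4.3 Nearly Identical Predictors

Let all the predictors have common correlation $1-p^{-1/2}$. Then $w\le1+p^{-1/4}\sqrt{2\log(2p)}\le C$, so the radius of ART is bounded, by Theorem 1. At $b=(z_p/2)e_1$, Bonferroni can reject only if $\|G\|>z_p/2$. This has probability at most $2w/z_p<q$. Since $z_p\sim\sqrt{2\log p}$,
$$r_p^*\le C,\qquad r_1(\varphi_{\rm B})\ge c\sqrt{\log p}.\tag{7}$$

### 4.4 A Fine Net

Let $d$ be the largest integer with $(3d^{1/4})^d\le p$, so that $d$ has order $\log p/\log\log p$. Put $\varepsilon=d^{-1/4}$. The unit sphere in $\mathbb R^d$ has an $\varepsilon$-net with at most $(3/\varepsilon)^d\le p$ points. Let $u_1,\dots,u_p$ include such a net. Then $\|v\|\ge|v|/2$, and hence $w\ge c\sqrt d$.

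The function $f(v)=|v|-\|v\|$ is Lipschitz. Almost everywhere its gradient is $v/|v|-u$, where $u$ is the element of $\{\pm u_k\}$ nearest to $v/|v|$. It is therefore $\varepsilon$-Lipschitz, and $E|f(x)-f(v)|\le\varepsilon\sqrt d=d^{1/4}$.

Put $Q=|x|^2-d$, so that $E(Q-|v|^2)^2=2d+4|v|^2$. We have
$$\big|\sqrt{Q_+}-|v|\big|\le\min\Big\{\big|Q-|v|^2\big|^{1/2},\ \big|Q-|v|^2\big|\big/|v|\Big\}.$$
Using the first bound when $|v|\le d^{1/4}$ and the second otherwise, the left side has mean at most $3d^{1/4}$. The estimator $\sqrt{Q_+}-f(x)$ of $\|v\|$ thus has risk at most $4d^{1/4}$ for every $v$. This proves Corollary 2(c).

## 5. DISCUSSION

We have found the worst-case order of the loss incurred by marginal screening under arbitrary correlation. In terms of sample size, when two or more predictors may be active, Bonferroni can need a multiple of order $\log p$ of the observations required by the best test. For ART the multiple is at most of order $\sqrt{\log p}$. We have not optimized the constants, so these are statements about growth rather than numerical efficiencies.

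The comparison concerns guaranteed power at a given value of the largest marginal coefficient. At a particular alternative, or with the signal measured by explained variance, another test may gain much more. The results also rely on experiment (1). They do not establish the validity of the bootstrap when $p$ grows with $n$, and they do not cover heteroscedastic errors.

Two questions remain. The thresholds in Theorem 3 solve an optimization problem that involves a near-minimax test, and we have no efficient way to compute them. For estimation, parts (a) and (c) of Corollary 2 leave a gap of order $(\log\log p)^{1/4}$, which we have not closed.

## APPENDIX: PROOFS

Except in the proof of Theorem 3, we index distributions by $v$. Let $\mathcal V_s$ be the set of linear combinations of at most $s$ of the $u_k$. For a finitely supported random vector $V$, let $D(V)$ be the Kullback–Leibler divergence of the mixture $E\,N(V,I)$ from $N(0,I)$. We use the variational inequality
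$$E_Qf\le \mathrm{KL}(Q\,\|\,P)+\log E_Pe^f.\tag{A.1}$$
Taking $P=N(0,I)$ and optimizing over linear $f$ gives
$$|\text{mean of }Q|^2\le2\,\mathrm{KL}(Q\,\|\,N(0,I)).\tag{A.2}$$

Let $\xi$ be finitely supported and independent of $G$, and let $\operatorname{mmse}_\xi(y)=E|\xi-E(\xi\mid\sqrt y\,\xi+G)|^2$. The identity of Guo, Shamai, and Verdú (2005) states that the mutual information satisfies
$$I(\xi;\sqrt h\,\xi+G)=\frac12\int_0^h\operatorname{mmse}_\xi(y)\,dy.\tag{A.3}$$
By the chain rule for divergence, this information and $D(\sqrt h\,\xi)$ sum to $hE|\xi|^2/2$. Hence
$$D(\sqrt h\,\xi)=\frac12\int_0^h\{E|\xi|^2-\operatorname{mmse}_\xi(y)\}\,dy.\tag{A.4}$$

**Proof of Theorem 1.** The power of ART at $v$ is at least $\Phi(\|v\|-\tau)$. By (3),
$$r_p(\varphi_{\rm ART})\le\tau+\Phi^{-1}(q)\le Cw.\tag{A.5}$$
The two middle inequalities of the theorem follow from the definitions. The lower bound follows from the five lemmas below. The first two show that a good test forces every strong random signal to have a large divergence. The third constructs signals with small divergence. The last two compare these conclusions.

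**Lemma A.1.** Let $\varphi$ have level $\gamma$ and $r=r_s(\varphi)<\infty$, and put $\eta=(q-\gamma)^2/2$. For each integer $L\ge1$ there is an event $F_L$, determined by $x$ and independent auxiliary variables, such that $P_0(F_L)\le e^{-\eta L}$ and
$$P_v(F_L)\ge1-e^{-\eta L}\qquad\text{for all }v\in\mathcal V_s\text{ with }\|v\|>r\sqrt L.$$

*Proof.* Take independent standard normal vectors $G_1,\dots,G_L$ with average $\bar G$, and put $x_i=x/\sqrt L+G_i-\bar G$. Computing covariances shows that the $x_i$ are iid $N(v/\sqrt L,I)$. Let $F_L$ be the event that $L^{-1}\sum_i\varphi(x_i)\ge(\gamma+q)/2$. The summands have mean at most $\gamma$ under the null and at least $q$ under the stated alternatives. Apply Hoeffding's inequality. □

**Lemma A.2.** Let $\varphi$ have level $\gamma$ and $r=r_2(\varphi)<\infty$. There is a number $\kappa$ with $1\le\kappa\le Cr$ such that every finitely supported random $V\in\mathcal V_2$ satisfies
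$$E\|V\|^2\le\kappa^2\{1+D(V)\}.$$

*Proof.* Choose an integer $L_0$ exceeding every value of $\|V\|^2/r^2$. Let $L^*$ be the largest $L\le L_0$ for which $F_L$ occurs, with $L^*=0$ if there is none. Then
$$E_0e^{\eta L^*/2}\le1+\sum_{L\ge1}e^{-\eta L/2}=(1-e^{-\eta/2})^{-1}.$$
For $v$ in the support of $V$,
$$E_vL^*\ge(1-e^{-\eta})(\|v\|^2/r^2-1).$$
This is trivial if $\|v\|\le r$, and otherwise follows from Lemma A.1 with $L=\lceil\|v\|^2/r^2\rceil-1$.

Adjoining independent auxiliary variables does not change the divergence. Applying (A.1) with $f=\eta L^*/2$ therefore gives
$$(1-e^{-\eta})\big(E\|V\|^2/r^2-1\big)\le\frac2\eta\big\{D(V)-\log(1-e^{-\eta/2})\big\}.$$
This is the assertion with $\kappa=Cr$. By (2), we can enlarge $C$ so that $\kappa\ge1$. □

Now let $U$ be any nonconstant random element of $\{\pm u_1,\dots,\pm u_p\}$. Let $B$ be an independent standard Brownian motion, and let $\mathcal F_t$ be the filtration generated by
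$$S_t=tU+B_t.$$
The posterior law $\pi_t$ of $U$ given $\mathcal F_t$ has weights proportional to $P(U=u)e^{\langle u,S_t\rangle}$. Write $M_t$ for its mean, and put
$$m(t)=E|U-M_t|^2=\operatorname{mmse}_U(t).$$
This function is nonincreasing, and $0<m(t)\le1$. Given $\mathcal F_t$, draw $U_t$ and $U_t'$ independently from $\pi_t$, and set $\Delta_t=U_t-U_t'$. Then $\Delta_t$ is finitely supported in $\mathcal V_2$.

**Lemma A.3.** For $t\ge0$ and $a>0$,
$$E\|\Delta_t\|\ge m(t),\qquad D(a\Delta_t)\le\int_0^{2a^2}\{m(t)-m(t+y)\}\,dy.$$

*Proof.* Since $U_t$ and $U_t'$ are unit vectors in $\{\pm u_k\}$, we have $\|\Delta_t\|\ge\langle U_t,\Delta_t\rangle=|\Delta_t|^2/2$. The first assertion follows because $E|\Delta_t|^2=2m(t)$.

For the second, condition on $\mathcal F_t$, and let $D_t$ denote divergence computed under the conditional law. Put $\xi=U_t-M_t$ and $\xi'=U_t'-M_t$. With independent standard normal $G_1,G_2$, the vector
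$$\frac{(\sqrt2\,a\xi+G_1)-(\sqrt2\,a\xi'+G_2)}{\sqrt2}$$
equals $a\Delta_t$ plus independent standard normal noise. The same linear map sends $(G_1,G_2)$ to a standard normal vector. Divergence is additive over independent components and cannot increase under a map, so
$$D_t(a\Delta_t)\le2D_t(\sqrt2\,a\xi).$$

Apply (A.4) conditionally, with $h=2a^2$. Given $\mathcal F_t$, the increment $S_{t+y}-S_t$ is equivalent to an observation $\sqrt y\,U+G$ with prior $\pi_t$. The conditional value of $\operatorname{mmse}_\xi(y)$ therefore has expectation $m(t+y)$, and the conditional value of $E|\xi|^2$ has expectation $m(t)$. Finally, convexity of divergence gives $D(a\Delta_t)\le E\,D_t(a\Delta_t)$. □

**Lemma A.4.** With $\kappa$ as in Lemma A.2, $\ t\,m(t)^3\le10\kappa^4$ for all $t\ge0$.

*Proof.* Lemmas A.2 and A.3, Jensen's inequality, and the monotonicity of $m$ give
$$a^2m(t)^2\le\kappa^2\big[1+2a^2\{m(t)-m(t+2a^2)\}\big].$$
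Choose $a^2=2\kappa^2/m(t)^2$ and put $h=2a^2=4\kappa^2/m(t)^2$. The inequality becomes $m(t+h)\le m(t)-1/h$. Since $y\mapsto y^{-3}$ is convex and decreasing,
$$m(t+h)^{-3}\ge m(t)^{-3}+\frac{3}{h\,m(t)^4}=m(t)^{-3}+\frac{3h}{16\kappa^4}.$$

Define $t_0=0$ and $t_{j+1}=t_j+4\kappa^2/m(t_j)^2$. These times tend to infinity, and summing the last display gives $t_j\le\frac{16}3\kappa^4m(t_j)^{-3}$. For $t_j\le t\le t_{j+1}$, using $m\le1\le\kappa$,
$$t\le\tfrac{16}3\kappa^4m(t_j)^{-3}+4\kappa^2m(t_j)^{-2}\le10\kappa^4m(t_j)^{-3}\le10\kappa^4m(t)^{-3}.\qquad\square$$

We now take $U$ to be the signed predictor selected under the null. Realize the $u_k$ in dimension $\operatorname{rank}\Sigma$, let $K=\arg\max_k|\langle u_k,G\rangle|$, and set
$$U=\operatorname{sign}(\langle u_K,G\rangle)\,u_K,$$
with $B$ independent of $G$. Then $U$ is symmetric, hence nonconstant, and $w=E\langle U,G\rangle$.

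**Lemma A.5.** For this choice of $U$, suppose that $m(t)\le\Lambda t^{-1/3}$ for all $t>0$. Then $w\le7\Lambda^{3/4}(2\nu)^{1/4}$.

*Proof.* The law of $G$ given $U=u$ has divergence $-\log P(U=u)$ from $N(0,I)$. By (A.2), $E|E(G\mid U)|^2$ is at most twice the entropy of $U$, and hence at most $2(H+\log2)$. It is also at most $E|G|^2=\operatorname{rank}\Sigma$. Thus $E|E(G\mid U)|^2\le2\nu$.

For $T>0$, the vector $U-M_T$ is a function of $(U,B)$, and $E(G\mid U,B)=E(G\mid U)$. The Cauchy–Schwarz inequality gives
$$E\langle U-M_T,G\rangle\le\sqrt{2\nu\,m(T)}\le\sqrt{2\nu\Lambda}\;T^{-1/6}.\tag{A.6}$$

Next let $\Gamma_t=E(G\mid\mathcal F_t)=E(G\mid S_t)$. Because $U$ is a function of $G$, and $S_t$ depends on $G$ only through $U$, we have $I(G;S_t)=I(U;S_t)$. By (A.2) and (A.3),
$$E|\Gamma_t|^2\le2I(G;S_t)=\int_0^tm(y)\,dy\le\tfrac32\Lambda t^{2/3}.$$
In particular, $E\langle M_t,G\rangle=E\langle M_t,\Gamma_t\rangle\to0$ as $t\to0$.

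Put $T_j=8^{-j}T$. Orthogonality of martingale increments gives $E|M_{T_j}-M_{T_{j+1}}|^2\le m(T_{j+1})\le2\Lambda T_j^{-1/3}$. Therefore
$$E\langle M_T,G\rangle=\sum_{j\ge0}E\langle M_{T_j}-M_{T_{j+1}},\Gamma_{T_j}\rangle\le\sqrt3\,\Lambda\sum_{j\ge0}T_j^{1/6}\le6\Lambda T^{1/6}.\tag{A.7}$$
Add (A.6) and (A.7), and take $T=(2\nu/\Lambda)^{3/2}$. □

By Lemma A.4 we may take $\Lambda=(10\kappa^4)^{1/3}$, which gives
$$w\le7(20\nu)^{1/4}\kappa\le C\nu^{1/4}r_2(\varphi).$$
Taking the infimum over $\varphi$ proves the lower bound. The last statement of Theorem 1 follows because $\nu\le1+\log p$. □

**Proof of Corollary 1.** Given a test for the full design, average it over the component of $x$ orthogonal to the $N$ specified predictors. Its power is unchanged at alternatives supported on those predictors. Deleting the other predictors can only decrease $\|v\|$. Hence $r_2^*$ is at least its value for the subdesign. For the subdesign, (3) gives $w\ge c\sqrt{(1-\rho)\log N}$, and $\nu\le1+\log N$. Apply Theorem 1. □

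**Proof of Theorem 2.** If two of the $u_k$ coincide, the result is trivial. Otherwise, let $U$ be uniform on $\{u_1,\dots,u_p\}$ and put $T=\log p$. Let $V=a\Delta_t$, where $t$ is drawn independently and uniformly from $[0,T]$. Since $0\le m\le1$,
$$\int_0^T\{m(t)-m(t+y)\}\,dt=\int_0^ym(t)\,dt-\int_T^{T+y}m(t)\,dt\le y.$$
Convexity and Lemma A.3 now give $D(V)\le T^{-1}\int_0^{2a^2}y\,dy=2a^4/T$. By Pinsker's inequality,
$$E(E_V\varphi-E_0\varphi)\le\sqrt{D(V)/2}\le a^2/\sqrt T.\tag{A.8}$$

It remains to bound the probability that $V=0$. For fixed $t$, put $\ell_k=\exp(\langle u_k,S_t\rangle-t/2)$, and let $E^\circ$ denote expectation when $S_t\sim N(0,tI)$. The actual law of $S_t$ has density $p^{-1}\sum_k\ell_k$ with respect to this law, and $E^\circ\ell_k^2=e^t$. Hence
$$P(\Delta_t=0)=E\sum_k\pi_t(u_k)^2=E^\circ\frac{\sum_k\ell_k^2}{p\sum_k\ell_k}\le\frac1pE^\circ\Big(\sum_k\ell_k^2\Big)^{1/2}\le\sqrt{e^t/p}.$$
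Averaging over $t$ gives $P(V=0)\le2/T<1$.

Let $\delta$ be the minimum of $E_{a(u_j-u_k)}\varphi-E_0\varphi$ over $j\ne k$. If $\delta\le0$, there is nothing to prove. Otherwise the left side of (A.8) is at least $\delta(1-2/T)$, and so $\delta\le a^2\sqrt T/(T-2)$. □

**Proof of Theorem 3.** Among the regions $\mathcal R=\bigcup_k\{|W_k|>\tau_k\}$, choose one that maximizes
$$E_0[(\varphi-\tfrac12)1_{\mathcal R}].$$
A maximizer exists because this is a continuous function of $(\tau_1,\dots,\tau_p)$ on the compact set $[0,\infty]^p$. Let $\psi=1_{\mathcal R}$, and let $\mathcal A$ be the complement of $\mathcal R$. The empty region is a competitor, so $P_0(\mathcal R)\le2E_0[\varphi1_{\mathcal R}]\le2E_0\varphi$.

For every $k$ and $y\in[0,\infty]$, the region $\mathcal R\cup\{|W_k|>y\}$ is also a competitor. Therefore
$$E_0\big[(\varphi-\tfrac12)1_{\mathcal A}1\{|W_k|>y\}\big]\le0.\tag{A.9}$$
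The mixture $\bar P=(P_{ae_k}+P_{-ae_k})/2$ has likelihood ratio $\ell=e^{-a^2/2}\cosh(aW_k)$. Each set $\{\ell>z\}$ agrees almost surely with a set $\{|W_k|>y\}$. Writing $\ell=\int_0^\infty1\{\ell>z\}\,dz$ and integrating (A.9), we obtain $\bar E[(\varphi-\frac12)1_{\mathcal A}]\le0$. It follows that
$$\bar P(\mathcal A)\le2\bar E[(1-\varphi)1_{\mathcal A}]\le2\bar E(1-\varphi).$$
Since $\mathcal A$ is symmetric, $\bar P(\mathcal A)=P_{ae_k}(\mathcal A)$. This proves the first assertion.

For the second, take a level $\gamma$ test with finite radius $r$ for $s=1$. In Lemma A.1, choose the smallest $L$ with $e^{-\eta L}\le\min(\gamma,1-q)/2$. Apply the first assertion to the test $P(F_L\mid x)$. The resulting $\psi$ has level $\gamma$, and it has power at least $q$ at $ae_k$ whenever $|a|>r\sqrt L$. Hence $r_1^{\rm wt}\le\sqrt L\,r_1^*$. □

**Proof of Theorem 4.** By (A.5) and (3), ART has radius at most $C\sqrt{\log p}$ for every $s$. The same argument, with $z_p$ in place of $\tau$, applies to Bonferroni. Together with (2), this gives the upper bounds for the three entries $(\log p)^{1/2}$. Theorem 1 and the inequality $r_s^{\rm wt}\le r_s(\varphi_{\rm ART})$ give those for the two entries $(\log p)^{1/4}$. Theorem 3 gives the remaining one.

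Every ratio is at least one. This gives the lower bound for the entry $1$, and for all entries when $p$ is bounded. For large $p$, the radii are nondecreasing in $s$, and the designs of Sections 4.1–4.3 are nonsingular. Thus (4) and (5) give the lower bounds $(\log p)^{1/4}$, (6) gives the lower bound for ART with $s=1$, and (7) gives both lower bounds for Bonferroni. □

**Proof of Corollary 2.** The estimator $\|x\|$ has risk at most $E\|G\|=w$. Conversely, suppose $\hat\vartheta$ has maximal risk at most $R$, and reject when $\hat\vartheta>4R$. By Markov's inequality, this test has level $1/4$, and it has power at least $3/4$ when $\vartheta>8R$. Theorem 1 with $(\gamma,q)=(1/4,3/4)$ gives (a).

For (b), suppose the expected length at $b=0$ is at most $\lambda$, and reject when the right endpoint exceeds $4\lambda$. Under the null, rejection requires the interval to miss zero or to have length above $4\lambda$, so the level is at most $1/2$. When $\vartheta>4\lambda$, coverage implies rejection. Theorem 1 with $(\gamma,q)=(1/2,3/4)$ gives (b). Part (c) was proved in Section 4.4. □
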